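# Admissible Weights for Kolmogorov's Superposition Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We ask which weights $\lambda_1,\dots,\lambda_n$ can be used in Sprecher's form of Kolmogorov's superposition theorem, and whether the inner function must be fitted to them. We construct one continuous increasing function $\psi$, independent of $n\ge2$ and of the weights, with the following property. Its translates represent every continuous function on the $n$-cube with $2n+1$ terms, for almost every translation step, if and only if the weights have distinct subset sums. For almost every fixed step greater than 1, the same function serves all weight vectors in an open set of full measure with $\lfloor(8n+1)/3\rfloor$ terms, which is the optimal number five when $n=2$. For such a step, an inner function that is typical in the sense of Baire needs at least $3n$ terms to serve any open set of weights. The outer functions depend on the weights throughout.*

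**Keywords**—Superpositions, Kolmogorov, Universal inner function, Distinct subset sums, Algebraic independence, Feedforward neural networks.

Throughout, $\mathcal R$ is the real line, $\mathbb Q$ is the rational field, $\mathcal E=[0,1]$, and $n\ge2$.

Kolmogorov (1957) found continuous functions $\psi_{pq}$ such that every continuous $f:\mathcal E^n\to\mathcal R$ can be written as

$$f(x)=\sum_{q=0}^{2n}\Phi_q\Big[\sum_{p=1}^n\psi_{pq}(x_p)\Big]\tag{1}$$

with continuous $\Phi_q$. Sprecher (1965) replaced the $\psi_{pq}$ by weighted translates of one function, and Sprecher (1993) made that function independent of $n$. The latter result is the case $m=2n+1$ of the formula

$$f(x)=\sum_{q=0}^{m-1}\Phi_q[\xi_q(x)],\qquad \xi_q(x)=\sum_{p=1}^n\lambda_p\psi(x_p+qa).\tag{2}$$

We say that (2) **holds with $m$ terms**, for given $\psi$, weights $\lambda$ and step $a$, if every continuous $f$ has such a representation with continuous $\Phi_q$.

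Sprecher's weights come from an integrally independent sequence, and his $\psi$ is built to fit that sequence. It does not serve all other weights. For instance, it commutes with translation by $1/5!$, so for $\lambda=(1,2)$ the points $(2/5!,0)$ and $(0,1/5!)$ have the same sums $\xi_q$. We ask which weights are admissible at all, whether one function can serve them all, and how much they may be varied once the function and the step are fixed.

Call $\lambda\in\mathcal R^n$ **dissociated** if its $2^n$ subset sums are distinct, that is, if $\sum t_p\lambda_p\ne0$ for every nonzero $t\in\{-1,0,1\}^n$.

THEOREM 1. *There is a continuous strictly increasing function $\psi$ on $[0,\infty)$ with the following property. For every $n\ge2$ and every dissociated $\lambda\in\mathcal R^n$, formula (2) holds with $2n+1$ terms for all $a>0$ outside a set of Hausdorff dimension zero that depends on $\lambda$. If $\lambda$ is not dissociated, then (2) fails for every inner function, step and number of terms.*

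The step may be arbitrarily small, so only the restriction of $\psi$ to Sprecher's interval $[0,1+1/5!]$ is needed. His theorem therefore holds with a function that is independent of the sequence $\{\lambda_k\}$, and under the weakest possible hypothesis on that sequence. In particular, the associated network (Hecht-Nielsen, 1987; Sprecher, 1993) can have the weights $1,2,4,\dots,2^{n-1}$. Minimizing its largest weight over positive integers is exactly the distinct subset sums problem of Erdős (1956).

We next fix the step. Let $d(\lambda)\le n-1$ be the transcendence degree over $\mathbb Q$ of the field generated by the ratios $\lambda_p/\lambda_1$.

THEOREM 2. *For the function $\psi$ of Theorem 1, the following statements hold for every $a>1$ outside a set of Hausdorff dimension zero, and for every $n\ge2$.*

*(a) For every dissociated $\lambda\in\mathcal R^n$, formula (2) holds with $2n+1+d(\lambda)\le3n$ terms.*

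*(b) There is an open cone $U\subset\mathcal R^n$, depending on $a$, whose complement has measure zero and such that for every $\lambda\in U$ formula (2) holds with*

$$2n+1+\lfloor 2d(\lambda)/3\rfloor\le\lfloor(8n+1)/3\rfloor$$

*terms.*

Thus the five sums $\psi(x+qa)+\lambda\psi(y+qa)$ represent every continuous function of two variables for every $\lambda$ in an open set of full measure. For any $n$, one coordinate of a rational point of $U$ can be moved through a whole interval while $2n+1$ terms remain sufficient. Both counts are optimal, since no $2n$ fixed continuous inner maps $\mathcal E^n\to\mathcal R$ suffice (Sternfeld, 1985). In both theorems one can take $\sup|\Phi_q|\le7\sup|f|$, although the $\Phi_q$ change with $\lambda$.

For a typical inner function, each free parameter in the weights costs at least one whole term. Part (b) of Theorem 2 improves on this for every $d\ge1$.

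THEOREM 3. *Let $a>1$, and let $\Lambda$ be an affine subspace of dimension $d\ge1$ of the hyperplane $\lambda_1=1$. For a residual set of continuous nondecreasing functions $\psi$ on $[0,1+(2n+d-1)a]$, in the uniform metric, formula (2) with $2n+d$ terms fails for a dense set of $\lambda\in\Lambda$.*

For fixed weights, the category arguments of Hedberg (1971) and Kahane (1975) are the usual route to representations with inner functions $\lambda_p\psi_q$. The weights are generally assumed rationally independent. Laczkovich (2021, Theorem 1.1) assumes only that they are distinct and positive, and separates cubes by perturbing the values of the $\psi_q$. That hypothesis is too weak, as $(1,2,3)$ shows, but the perturbation is valid for dissociated weights. Sufficiency for one fixed vector is thus implicit in that argument. Dzhenzher and Freedman (2025) make one system of inner functions withstand a countable family of reparameterizations, for fixed rationally independent weights, and ask about continuous families. Dzhenzher (2026) obtains an approximate representation under bounded translations. We know of no earlier exact representation in which fixed inner functions serve an open set of weights. We do not decide whether $2n+1$ terms can serve an open set when $n\ge3$.

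The proofs use Kolmogorov's disjoint systems of gaps, the dual formulation in terms of measures (see Sternfeld, 1989), and the greedy algorithm (Edmonds, 1971). As in the constructions of independent sets by Mycielski (1964), rapid convergence makes most values of $\psi$ algebraically independent, so that any weight vector spoils only finitely many of them. Theorem 2(b) rests on a second property. All increments of $\psi$ of a given length lie close to a finite union of geometric progressions, provided their endpoints avoid one system of gaps. Weights in an open set cannot produce cancellation among such increments.

## CONSTRUCTION OF THE FUNCTION $\psi$

We construct measures $\sigma_k$, each with finitely many atoms in $(0,k)$. Each atom is the centre of a closed interval of radius $\rho_k$, called its **gap**, and $G_k$ is the union of these gaps. The components of $[0,k]\setminus G_k$ are the **plateaus** of stage $k$. On a plateau $P$, the function

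$$\psi_k(x)=\pi+\sigma_k[0,x]$$

has a constant value $y_P$.

Start with $\sigma_0=0$, $\delta_0=1$ and $\varepsilon_0=1/100$. Stage $k\ge1$ has four steps.

1. Replace each atom of $\sigma_{k-1}$, of mass $v$, by two children at distinct interior points of its gap. Their masses are $v(1\pm\theta)/2$, where $0<\theta<\varepsilon_{k-1}$.

2. Add new atoms one at a time, at unoccupied points of $(0,k)$, until every subinterval of $[0,k]$ of length $\delta_{k-1}$ contains one. Each new mass has the form $2^j(1+\theta)$, with $j$ an integer and $0<\theta<\varepsilon_{k-1}$. It is at most $\varepsilon_{k-1}$ times the least of 1 and the masses already present. This completes $\sigma_k$.

3. Choose $\rho_k$ so that the gaps are disjoint and lie in $(0,k)$, the gap of each child lies in that of its parent, and
$$M_k^2(4\rho_k)^{1/k}\le2^{-k},\tag{3}$$
where $M_k$ is the number of atoms. Choose a positive $\delta_k\le\delta_{k-1}/2$ smaller than the distance between any two gaps.

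4. Choose a positive $\varepsilon_k\le\varepsilon_{k-1}/2$ as in Lemma 1 below.

Every $\theta$ is taken transcendental over the field generated by $\pi$ and all earlier values of $\theta$. Then $\pi$ and the masses of $\sigma_k$ are algebraically independent over $\mathbb Q$, and hence so are the numbers $y_P$ of stage $k$. The plateaus of stage $k$ have length at most $\delta_{k-1}$.

Let $C_k$ consist of 1, 3, and all nonzero combinations of the masses of $\sigma_k$ with coefficients in $\{0,1,2,3,4\}$. Put

$$Q_k=\{2^jv:\ j\text{ an integer},\ v\in C_k\}.$$

Let $Y_{k,n}$ be the cone of those $\lambda\in\mathcal R^n$ for which

$$\Big|\sum_pc_pv_p\lambda_p\Big|\le\sqrt{\varepsilon_k}\,\max_p|c_pv_p|\sum_p|\lambda_p|\tag{4}$$

for some $v_p\in Q_k$ and some integers $|c_p|\le k$ that are not all zero. A **signed sum** of $z_1,\dots,z_r$ is a combination with coefficients in $\{-1,0,1\}$.

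LEMMA 1. *The following statements hold when $\varepsilon_k$ is sufficiently small.*

*(A) For every $r\le k$ and $z\in[-k,k]^r$ there is a set $\mathcal X$ of at most $r$ plateaus such that*

$$\Big|c_0+\sum_{P\notin\mathcal X}c_Py_P\Big|>\sqrt{\varepsilon_k}$$

*whenever $c_0$ and the $c_P$ are signed sums of $z_1,\dots,z_r$ and $\max_P|c_P|\ge1/k$.*

*(B) No nonzero integer polynomial whose number of variables, degree and coefficients are bounded by $k$ vanishes at a point whose coordinates are within $2\varepsilon_k$ of distinct numbers $y_P$.*

*(C) For each $n\le k$, the cone $Y_{k,n}$ is closed and meets the unit ball in a set of measure less than $1/k$.*

*Proof.* We use the following fact, here and later.

($*$) If $B$ is algebraically independent over $\mathbb Q$ and the field $F$ has transcendence degree at most $r$, then all but at most $r$ elements of $B$ form a set that is algebraically independent over $F$.

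Indeed, let $B'\subset B$ be maximal among the subsets independent over $F$. Then $B\setminus B'$ is independent over $\mathbb Q(B')$ and algebraic over $F(B')$, so it has at most $r$ elements.

For (A), fix $z^0$ and obtain $\mathcal X$ from ($*$) with $F=\mathbb Q(z^0)$. There are finitely many patterns of signs. If a pattern gives some $c_P\ne0$ at $z^0$, the expression in (A) is nonzero at $z^0$ and is bounded away from zero nearby. For every other pattern, $\max|c_P|<1/k$ near $z^0$. Compactness of $[-k,k]^r$ now gives (A).

Statement (B) concerns finitely many polynomials, none of which vanishes at distinct numbers $y_P$.

For (C), consider the vectors $(c_pv_p)_p/\max_p|c_pv_p|$. They form a countable set, and their coordinates can accumulate only at zero. Any sequence of them therefore has a subsequence in which each coordinate is constant or tends to zero. The limit belongs to the set, since it is obtained by replacing some $c_p$ by zero. So the set is compact. It follows that $Y_{k,n}$ is closed, and that it decreases to a countable union of hyperplanes as $\varepsilon_k\to0$. ∎

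The masses at stage $k$ are at most $(2/3)^k$. If $b_k$ is the least of them, then the new atoms added after stage $k$ have total mass at most $2\varepsilon_kb_k$. Hence $\psi_k$ converges uniformly to a nondecreasing function $\psi$. This function is continuous, because the jumps of $\psi_k$ tend to zero.

The descendants of an atom stay in its gap and retain its total mass. Every nondegenerate interval contains a gap of some stage, so $\psi$ is strictly increasing. Moreover,

$$|\psi(x)-\psi_k(x)|\le2\varepsilon_kb_k\le2\varepsilon_k\qquad(x\notin G_k).\tag{5}$$

Each of $G_k$ and $G_k-G_k$ is covered by $M_k^2$ intervals of length $4\rho_k$. By (3), both $\limsup G_k$ and

$$D=\limsup(G_k-G_k)$$

have Hausdorff dimension zero. Call $a>0$ **regular** if no positive integer multiple of $a$ lies in $D$. The irregular steps form a set of dimension zero. If $a$ is regular and $m$ is fixed, then

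$$G_k-qa\quad(0\le q<m)\quad\text{are pairwise disjoint for all large }k.\tag{6}$$

LEMMA 2. *There is a set $N\subset\limsup G_k$ with $N-N\subset D$ such that the values $\psi(x)$, $x\notin N$, are algebraically independent over $\mathbb Q$.*

*Proof.* Fix a nonprincipal ultrafilter on the positive integers. Let $N$ consist of the $x$ for which $\{k:x\in G_k\}$ belongs to it. Two points of $N$ lie in the same $G_k$ for infinitely many $k$, which gives both inclusions.

Finitely many distinct points outside $N$ are simultaneously outside $G_k$ for infinitely many $k$. When such a $k$ is large, they lie in distinct plateaus. By (5) and (B), their values satisfy no nonzero integer polynomial. ∎

The next lemma describes the increments of $\psi$. It is essential that the stage in its statement depends on the length of an interval and not on its position.

LEMMA 3. *For every sufficiently large $l$ and every $\Delta>0$ there is a stage $k\ge l$ with the following property. If $[x,x+\Delta]\subset[0,l]$ and neither endpoint lies in $G_k$, then*

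$$|\psi(x+\Delta)-\psi(x)-v|\le\sqrt{\varepsilon_l}\,v\quad\text{for some }v\in Q_l.$$

*Proof.* Let $k$ be the least integer $k\ge l$ with $\delta_{k-1}\le\Delta$, and put $J=[x,x+\Delta]$. All implied constants below are absolute. Since $J$ contains an atom of $\sigma_k$, (5) gives

$$\psi(x+\Delta)-\psi(x)=\sigma_k(J)(1+O(\varepsilon_l)).$$

If $k=l$, then $\sigma_k(J)\in C_l$, and the assertion follows.

Suppose that $k>l$. A **family** consists of an atom added in Step 2 together with its descendants, and families are ordered by the time of this addition. Since $\Delta<\delta_{k-2}$, the interval $J$ meets at most one gap of stage $k-2$. A family begun at stage $k-1$ or $k$ has at most two members at stage $k$. Hence every family has at most four atoms of $\sigma_k$ in $J$.

Call a family young if it began after stage $l$. Steps 1 and 2 give three facts about the atoms of $\sigma_k$.

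- A descendant of an atom of $\sigma_l$ of mass $v$ has mass $2^{l-k}v(1+O(\varepsilon_l))$.
- The members of a young family have masses $2^j(1+O(\varepsilon_l))$, with a common integer $j$.
- A member of a young family has at most $2\varepsilon_l$ times the mass of any member of an older family.

Suppose that $J$ contains descendants of atoms of $\sigma_l$. Their total mass is $2^{l-k}v(1+O(\varepsilon_l))$ for some $v\in C_l$. By the third fact and a geometric series, the young families change this by a relative amount $O(\varepsilon_l)$.

If $J$ contains no such descendants, the oldest family present contributes $c\,2^j(1+O(\varepsilon_l))$ with $c\in\{1,2,3,4\}$. The remaining families again make a relative change $O(\varepsilon_l)$.

In both cases the total relative error is less than $\sqrt{\varepsilon_l}$ once $l$ is large. ∎

## PROOF OF THEOREM 1

We first reduce (2) to a statement about finite sets of bounded size. Let $T\subset\mathcal E$ be finite and put $T^*=\{1,\dots,n\}\times T$. Write $e_{p,t}$ for the standard basis of $\mathbb Q^{T^*}$.

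A **$q$-collision** is a vector $\sum_p(e_{p,x_p}-e_{p,x'_p})$, where $x,x'\in T^n$ are distinct and $\xi_q(x)=\xi_q(x')$. Every vector $c$ in the span of the $q$-collisions satisfies

$$\sum_{p,t}c_{p,t}\lambda_p\psi(t+qa)=0,\qquad\sum_tc_{p,t}=0\quad(1\le p\le n).\tag{7}$$

A set $H\subset T^*$ **blocks** $q$ if it meets the support of every $q$-collision. A **load** is a function $w\ge0$ on $T^*$ with $\sum_tw(p,t)\le1$ for each $p$. We write $w(H)$ for its sum over $H$.

LEMMA 4. *Given $n$ and $m\ge2n+1$, there is a number $L=L(n,m)$ with the following property. Let $a$ be regular and $\lambda$ dissociated. Suppose that for every $T$ with $|T|\le L$ and every load $w$ there are sets $H_q$ blocking $q$, for $0\le q<m$, such that*

$$\sum_q\min\{w(H_q),\tfrac12\}\le w(T^*)+\frac m2-n-\frac16.\tag{8}$$

*Then (2) holds with $m$ terms, and with $\sup|\Phi_q|\le7\sup|f|$.*

*Proof.* Write $\xi_q\mu$ for the image under $\xi_q$ of a signed Borel measure $\mu$ on $\mathcal E^n$, and $\|\cdot\|$ for the total variation norm. The adjoint of the operator $(\Phi_q)\mapsto\sum\Phi_q\circ\xi_q$ is $\mu\mapsto(\xi_q\mu)$. If an operator $S$ between Banach spaces satisfies $\|S^*\mu\|\ge\|\mu\|/6$ for all $\mu$, then it maps the open unit ball onto a set containing the open ball of radius $1/6$ (Rudin, 1991, Theorem 4.13). It is therefore enough to prove that

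$$\sum_q\|\xi_q\mu\|\ge\frac16\qquad\text{when }\|\mu\|=1.\tag{9}$$

Let $\mu_p$ be the marginals of $|\mu|$, let $\nu=\sum_p\mu_p$, and let $T_s=\{t:\nu(\{t\})>s\}$. Then $\int_0^1(1+|T_s|)\,ds\le n+1$. Put

$$\eta=\frac1{12mn},\qquad s_*=e^{-(n+2)/\eta},\qquad L=\frac n{s_*}.$$

There is an $s\in[s_*,1]$ with $s(1+|T_s|)\le\eta$, since otherwise the integral would be at least $n+2$. Take $T=T_s$ and $w(p,t)=\mu_p(\{t\})$. Then $|T|\le L$ and $w(T^*)=\nu(T)$. Choose sets $H_q$ satisfying (8).

Fix $q$ and let $k$ be large. Apply (A) to the list of the $r=n(1+|T|)$ numbers $\lambda_p$ and $\lambda_p\psi(t+qa)$, $t\in T$, and let $\mathcal X$ be the resulting set of plateaus. The **pieces** on the $p$th axis are the sets

$$\{t\}\quad\text{for }(p,t)\in T^*\setminus H_q,\qquad\big((P-qa)\cap\mathcal E\big)\setminus T\quad\text{for }P\notin\mathcal X.$$

A **cell** is a product of pieces, one from each axis. We claim that distinct cells have disjoint images under $\xi_q$ when $k$ is large.

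Let $x$ and $x'$ lie in distinct cells. By (5), the difference $\xi_q(x)-\xi_q(x')$ is within $4\varepsilon_k\sum|\lambda_p|$ of

$$c_0+\sum_{P\notin\mathcal X}c_Py_P.\tag{10}$$

Here $c_0$ collects the terms from coordinates in $T$. The coefficient $c_P$ is the sum of the $\lambda_p$ for which $x_p$ lies in the piece given by $P$, minus the corresponding sum for $x'$.

If these two sets of indices differ for some $P$, then dissociation bounds $|c_P|$ below by a positive constant independent of $k$. By (A), expression (10) then exceeds $\sqrt{\varepsilon_k}$ in modulus.

If they agree for every $P$, then all $c_P$ vanish and the two cells differ only in coordinates belonging to $T$. In this case $c_0\ne0$. Otherwise, replacing the remaining coordinates of both points by a fixed element of $T$ would give a $q$-collision whose support misses $H_q$. Also, $c_0$ ranges over a finite set independent of $k$. In both cases (10) exceeds the error for large $k$, which proves the claim.

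Let $B$ be the union of the cells $S$. Their diameters tend to zero as $k\to\infty$. Approximating $d\mu/d|\mu|$ in $L^1(|\mu|)$ by a continuous function, we get $\sum_S|\mu(S)|\ge|\mu|(B)-o(1)$. The claim therefore gives

$$\|\xi_q\mu\|\ge\sum_S|\mu(S)|-|\mu|(\mathcal E^n\setminus B)\ge1-2|\mu|(\mathcal E^n\setminus B)-o(1).$$

Outside $T$, the atoms of $\nu$ have mass at most $s$. So the translate of any one plateau, with $T$ removed, has $\nu$-measure at most $s+o(1)$, uniformly over the plateaus. Since $rs\le n\eta$,

$$|\mu|(\mathcal E^n\setminus B)\le w(H_q)+\nu\big((G_k-qa)\setminus T\big)+n\eta+o(1).$$

Using also $\|\xi_q\mu\|\ge0$, we obtain

$$\|\xi_q\mu\|\ge1-2\min\{w(H_q),\tfrac12\}-2\nu\big((G_k-qa)\setminus T\big)-2n\eta-o(1).$$

Now sum over $q$. By (6), the $\nu$-measures that occur add up to at most $n-\nu(T)$. By (8), the sum of the right sides is then at least $\frac13-2mn\eta-o(1)=\frac16-o(1)$. This proves (9). ∎

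Let $\lambda$ be dissociated. Dividing it by $\lambda_1$ does not affect the validity of (2), so assume $\lambda_1=1$, and put $F=\mathbb Q(\lambda)$. By Lemma 2 and ($*$), there is a set $X$ with $|X|\le d(\lambda)$ such that

$$\text{the values }\psi(x),\ x\notin N\cup X,\text{ are linearly independent over }F.\tag{11}$$

It follows that

$$H_q=\{(p,t)\in T^*:\ t+qa\in N\cup X\}\tag{12}$$

blocks $q$. Indeed, a collision $c$ whose support missed $H_q$ would have $\sum_pc_{p,t}\lambda_p=0$ for every $t$, by (7) and (11). Since its entries lie in $\{-1,0,1\}$, dissociation would force $c=0$.

The difference set of $N\cup X$ has Hausdorff dimension zero, because $X$ is finite and both $N$ and $N-N$ have dimension zero. Hence every $a$ outside a set of dimension zero is regular and has no positive integer multiple in this difference set. For such $a$ the sets (12) are pairwise disjoint, so $\sum_qw(H_q)\le w(T^*)$. Thus (8) holds with $m=2n+1$, and Lemma 4 gives the representation.

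Conversely, suppose that two different sets of indices have the same sum of weights. Their indicator vectors are distinct vertices of $\mathcal E^n$ at which every $\xi_q$ takes the same value, whatever $\psi$ and $a$ may be. No function that separates these vertices has the form (2). This completes the proof of Theorem 1. ∎

## PROOF OF THEOREM 2

Fix a regular step $a>1$. For a dissociated vector with $\lambda_1=1$, write $d=d(\lambda)$, take $X$ as in (11), and put $d_q=|X\cap[qa,qa+1]|$. These intervals are disjoint, so

$$\sum_qd_q\le d.\tag{13}$$

The sets $N-qa$ are pairwise disjoint as well, by regularity and Lemma 2.

For part (a), use (12) when $d_q=0$ and take $H_q=T^*$ otherwise. The left side of (8) is at most $w(T^*)+d/2$, so Lemma 4 applies with $m=2n+1+d$.

For part (b), we first define $U$. Let $L$ be the largest of the numbers $L(n,m)$ with $2n+1\le m\le3n$. In dimensions up to $nL$, consider the rational spaces obtained by spanning some vectors with entries in $\{-1,0,1\}$ and then requiring certain coordinates to vanish. There are finitely many such spaces. Choose an integer $h\ge1$ so that each has a basis of integer vectors with entries at most $h$ in modulus.

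Choose $l_0\ge\max\{h,n,1+3na\}$ so large that Lemma 3 holds for $l\ge l_0$, and (6) holds with $m=3n$ for $k\ge l_0$. Let $U$ consist of the $\lambda$ that satisfy both of the following conditions.

(i) No nonzero integer quadratic form with coefficients at most $4h^2$ in modulus vanishes at $\lambda$.

(ii) $\lambda\notin Y_{l,n}$ for some $l\ge l_0$.

By (C), the set $U$ is an open cone whose complement has measure zero. Squaring shows that (i) also excludes the nonzero integer linear forms with coefficients at most $h$. In particular, every $\lambda\in U$ is dissociated.

Fix $\lambda\in U$ with $\lambda_1=1$, fix $l$ as in (ii), and put $m=2n+1+\lfloor2d/3\rfloor$. Let $|T|\le L$ and let $w$ be a load. Put

$$A_s=\{(p,t)\in T^*:\ w(p,t)>s\},$$

and let $V_q(s)$ be the rational span of the $q$-collisions supported in $A_s$. We need two bounds on these spaces. The first holds at every level $s$, and the second removes the term $d_q$ at high levels.

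LEMMA 5. *If $d_q\le1$, then for every $s\ge0$,*

$$\dim V_q(s)\le|\{(p,t)\in A_s:\ t+qa\in N\}|+d_q.$$

*Proof.* Let $W$ be the subspace of $V_q(s)$ consisting of the vectors that vanish at every pair with $t+qa\in N$. We must show that $\dim W\le d_q$. Take an integer basis of $W$ with entries bounded by $h$.

For a basis vector $c$, let $\ell_t$ be the linear form in $n$ variables with coefficients $c_{1,t},\dots,c_{n,t}$. By (7),

$$\sum_{t+qa\notin N}\ell_t(\lambda)\,\psi(t+qa)=0.\tag{14}$$

By (i), this is a nontrivial relation over $F$. By (11), the space of all $F$-linear relations among these values has dimension at most $d_q$. This settles the case $d_q=0$.

Suppose that $d_q=1$ and that there is a second basis vector $c'$, with forms $\ell'_t$. The two relations (14) are proportional, so every quadratic form $\ell_t\ell'_u-\ell_u\ell'_t$ vanishes at $\lambda$. By (i),

$$\ell_t\ell'_u=\ell_u\ell'_t\quad\text{identically, for all }t,u.$$

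Fix $u$ with $\ell_u\ne0$. If $\ell'_u$ were a rational multiple of $\ell_u$, this identity would make $c'$ the same multiple of $c$. Therefore $\ell_u$ does not divide $\ell'_u$, and so it divides every $\ell_t$. Dividing (14) by $\ell_u(\lambda)\ne0$ now gives a nontrivial rational relation among values of $\psi$ outside $N$. This contradicts Lemma 2. ∎

LEMMA 6. *If $s\ge1/3$, then $\sum_{q=0}^{m-1}\dim V_q(s)\le|A_s|$.*

*Proof.* For each $p$, the set $A_s$ contains at most two pairs $(p,t)$. Let $\Pi$ be the set of indices $p$ for which it contains two, say $(p,t_p)$ and $(p,t'_p)$ with $t_p<t'_p$. By (7), a vector $c\in V_q(s)$ is determined by the entries $c_p=c_{p,t'_p}$, $p\in\Pi$, and

$$\sum_{p\in\Pi}c_p\lambda_p\big[\psi(t'_p+qa)-\psi(t_p+qa)\big]=0.\tag{15}$$

Let $k_p\ge l$ be the stage that Lemma 3 assigns to the length $t'_p-t_p$. Call $p$ **active** for $q$ if $t_p+qa$ or $t'_p+qa$ lies in $G_{k_p}$. By (6) and the choice of $l_0$, each $p$ is active for at most two values of $q$.

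We claim that a vector in $V_q(s)$ vanishes if its entries $c_p$ vanish for all $p$ active for $q$. Otherwise there is a nonzero integer vector of this kind with entries at most $h\le l$. By Lemma 3, each bracket in (15) with $c_p\ne0$ is within $\sqrt{\varepsilon_l}\,v_p$ of some $v_p\in Q_l$. Then (15) implies (4) with $k=l$, contrary to (ii).

Thus $\dim V_q(s)$ is at most the number of indices active for $q$. Summing over $q$ gives at most $2|\Pi|\le|A_s|$. ∎

We can now choose the blocking sets. If $d_q\ge2$, take $H_q=T^*$. Its contribution to (8) is at most $1/2\le d_q/3$.

For the remaining $q$, order $T^*$ once and for all so that $w$ is nonincreasing. Let $H_q$ consist of the last elements of the supports of the $q$-collisions. This set blocks $q$. Each $A_s$ is an initial segment of the order, and collisions with distinct last elements are linearly independent. Hence

$$w(H_q)=\int_0^1|H_q\cap A_s|\,ds\le\int_0^1\dim V_q(s)\,ds.$$

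Sum over these $q$. For $s<1/3$, use Lemma 5 and the disjointness of the sets $N-qa$. For $s\ge1/3$, use Lemma 6. This gives

$$\sum_{d_q\le1}w(H_q)\le\int_0^1|A_s|\,ds+\frac13\sum_{d_q\le1}d_q=w(T^*)+\frac13\sum_{d_q\le1}d_q.$$

By (13), the left side of (8) is therefore at most $w(T^*)+d/3$. Since $m\ge2n+(2d+1)/3$, we have $d/3\le m/2-n-1/6$. Lemma 4 completes the proof of Theorem 2. ∎

## PROOF OF THEOREM 3

Put $m=2n+d$, and let $O$ be a nonempty relatively open subset of $\Lambda$. We show that there is a dense open set of functions $\psi$ for which the equations

$$\Gamma_q(x,x',\lambda):=\xi_q(x)-\xi_q(x')=0\qquad(0\le q<m)\tag{16}$$

have a solution with $x\ne x'$ and $\lambda\in O$. Formula (2) fails for such a $\lambda$. The theorem then follows by letting $O$ run through a countable base.

Fix $\lambda^0\in O$. We may assume that none of its coordinates is zero, since otherwise (16) is solvable for every $\psi$. The piecewise linear functions with positive slopes are dense, so start with one of them. Choose an open interval $J\subset\mathcal E$ such that $\psi$ is affine on each $J+qa$. Choose $2n$ distinct points $x_p,x'_p\in J$ with

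$$\sum_p\lambda^0_p(x_p-x'_p)=0.$$

Then $(x,x',\lambda^0)$ solves (16).

The $2nm$ points $x_p+qa$ and $x'_p+qa$ are distinct, because $a>1$. We can change the values and slopes of $\psi$ at these points independently by small amounts, keeping $\psi$ increasing, piecewise linear, and affine near each point. Use the value at $x_1+qa$ to preserve the $q$th equation.

The Jacobian matrix of $\Gamma=(\Gamma_q)$ on $J^{2n}\times\Lambda$ is square. Its $q$th row consists of the numbers

$$\lambda^0_p\psi'(x_p+qa),\qquad-\lambda^0_p\psi'(x'_p+qa),\qquad\sum_{p=2}^n\beta_p\big[\psi(x_p+qa)-\psi(x'_p+qa)\big],$$

where $1\le p\le n$ in the first two expressions and $\beta$ runs through a basis of the directions of $\Lambda$. The values at $x_1+qa$ do not occur here, so the permitted changes move all entries independently. An arbitrarily small change therefore makes the matrix invertible.

The resulting zero of $\Gamma$ has Brouwer degree $\pm1$ on a small ball in which $x\ne x'$ and $\lambda\in O$. A zero in that ball persists under every sufficiently small uniform perturbation of $\psi$. ∎

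## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathcal R$, $\mathbb Q$, $\mathcal E$ | real line, rational field, interval $[0,1]$ |
| $\xi_q$ | weighted sum in (2) |
| $d(\lambda)$ | transcendence degree of the ratios $\lambda_p/\lambda_1$ |
| $\sigma_k$, $G_k$ | atomic measure and union of gaps at stage $k$ |
| $y_P$ | value of $\psi_k$ on the plateau $P$ |
| $Q_k$ | finite union of geometric progressions used in Lemma 3 |
| $Y_{k,n}$ | cone of weights defined by (4) |
| $N$ | set outside which the values of $\psi$ are algebraically independent |
| $T^*$ | set $\{1,\dots,n\}\times T$ |
| $V_q(s)$ | span of the $q$-collisions supported where the load exceeds $s$ |
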